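# How Much Overparameterization Does Group Robustness Need? Linear and Two-Layer Interpolators on Noisy Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance tempering, reweighting and margin adjustment all try to make an interpolating classifier accurate on rare groups. We show that they share a limit set by the size of the model. Let the input be an arbitrary bounded signal plus isotropic Gaussian noise in $\mathbb R^N$. We study linear models and two-layer networks whose neurons lie, up to sign, in the cone of the signed training examples. This class contains every tempered KKT point and every stationary point of a monotone loss with weight decay.

On a sample of size $n$ with linear margin $\gamma$, every linear or leaky ReLU interpolator in this class with $p$ weights has test error $\tilde O(\sqrt p/(\gamma n))$, however small its own margin is. This is the geometric mean of the parameter-counting bound and the margin bound. Now suppose that a linear shortcut fails only on a $1/R$ fraction of the data, that a minority group overlaps a majority group of the opposite label, and that $N\gtrsim(n/R)\log R$. Then all these interpolators misclassify most of that minority unless $p\gtrsim nR$, up to a logarithm of the width. A weaker bound holds for ReLU.

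Conversely, for fixed low-dimensional signals and $n\gg R$, we compute per-example temperatures from the training set alone. With them, a linear interpolator matches the population importance-weighted squared hinge classifier once $N\gg nR$. In a bounded version of the spurious correlation example of Sagawa et al., with $1\ll R\ll n$, the best worst-group error of a tempered linear model therefore drops from $1$ to the Bayes value at $N\asymp nR$.

## 1 Introduction

A model that fits all of its training data can be accurate on average and still fail on a rare group, typically because it relies on a feature that predicts the label only for the majority [2, 3]. Importance weights do little to correct this once the model interpolates [4, 5]. Several replacements have been proposed, including group-dependent margins [6, 7], polynomially tailed losses [8], and the importance tempering (IT) of Lu, Ji, Izzo and Ying [1].

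The role of model size in this picture is unsettled. Sagawa et al. [3] found that overparameterization harms minority groups under reweighting. Lu et al. [1] found in experiments that it helps under tempering. They also proved that some temperatures beat random guessing in the example of [3] when the number of features is a large polynomial in $n$. This leaves two questions. How large must a model be before some choice of loss can make it both interpolating and group robust? And can the temperatures be chosen automatically, as asked in [1]?

We answer both questions for binary classification with noisy features. Let $R$ be the imbalance ratio. In the setting of [1, 3], about $n$ features are enough for a robust interpolator to exist. We show that tempering and other monotone losses cannot reach one until there are about $nR$ features, and that automatically chosen temperatures do reach one beyond that point. The lower bound holds for arbitrary signal distributions with a linear shortcut and overlapping groups, and it extends to trained two-layer networks.

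The lower bound comes from a generalization theorem. A classifier that serves an overlapping minority has to make errors on fresh majority examples. We prove that below the threshold, interpolators trained with monotone losses generalize too well on the majority to make those errors.

### 1.1 Related Works

**Imbalanced classification with interpolators.** Margin adjustment has been analyzed closely for linear classifiers on Gaussian mixtures [7, 9, 10, 11, 12]. The worst-group guarantees in [8, 9, 10] assume a dimension of order at least $n^2\log n$, and the lower bound in [10] concerns one adjustment weight per group. Zhai et al. [5] show, for linear and very wide models, that a broad family of reweighting schemes has the same limit as empirical risk minimization. Our lower bound also covers methods that change the limit, with data-dependent choices for each example.

The closest impossibility result is due to Wald et al. [13]. For each prescribed positive margin, they construct a Gaussian mixture with weak signals on which no rule returning a linear interpolator with that margin is invariant. Their bound also involves the ratio of the squared majority size to the minority size. Their theorem allows any learning rule, while ours restricts the rule. In exchange we allow arbitrary signals, nonlinear networks and arbitrarily small margins, and we locate the model size at which the obstruction ends. The message is analogous to the law of adversarial robustness of Bubeck and Sellke [14], although the mechanism is different.

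**Implicit bias and generalization.** Gradient methods with exponential losses converge to margin maximizers or KKT points [15, 16]. Brutzkus et al. [17] bound the error of leaky ReLU networks trained by hinge-loss SGD on separable data. They use the alignment of the neurons with a linear separator, as we do, but their bound is for one algorithm. Our covering argument builds on the composition of Maurey's lemma with its dual, due to Smola, Williamson and Schölkopf [18] (see also [19]). It also uses the disambiguation method of Alon et al. [20].

The fact that noise features turn a hard-margin problem into a squared hinge problem is known [21, 22]. Negative ridge penalties appear in [23]. Our temperature rule uses a group-dependent negative ridge.

### 1.2 Our Contributions

All results assume a bounded signal with added isotropic Gaussian noise.

- We bound the test error of every *conic* interpolator (Definition 1) on a linearly separable sample, with no condition on its own margin. The bound is $\tilde O(\sqrt p/(\gamma n))$ for linear models and two-layer leaky ReLU networks (Theorem 1). For linear models it is tight up to logarithms (Proposition 2).
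- Under a linear shortcut, group overlap and $N\gtrsim(n/R)\log R$, we deduce that these interpolators need $p\log(em)\gtrsim nR$ to be group robust, where $m$ is the width (Theorem 2). For ReLU the requirement is $Nm^2\log^2(em)\gtrsim nR$.
- For fixed low-dimensional signals, we give a tuning-free rule for per-example temperatures. It recovers importance-weighted squared hinge learning when $N\gg nR$ and $n\gg R$ (Theorem 3). The two directions meet in a bounded version of the example of [3] (Theorem 4).

## 2 Importance Tempering and the Cone of the Data

### 2.1 Problem Setup

We observe i.i.d. triples $(x_i,y_i,g_i)$, $i\le n$, with features $x_i\in\mathbb R^N$, label $y_i\in\{\pm1\}$ and group $g_i$.

**Assumption 1 (Noisy features).** We have $x=z+\xi$, where $\|z\|\le1$, and $\xi\sim\mathcal N(0,\frac{\sigma^2}{N}I_N)$ is independent of $(z,y,g)$, with $0<\sigma\le1$.

The joint law of $(z,y,g)$ is arbitrary. As in [1, 3], the noise lets a model memorize individual points, and $N$ is the size of a linear model. Our classifiers are
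$$q(x)=\sum_{j=1}^m a_j\,\phi(\langle w_j,x\rangle),\qquad \phi(u)=\max(u,\beta u),\quad \beta\in[0,1],$$
with parameters $\theta=(a_j,w_j)_j$ and $p=mN$ first-layer weights. A linear model is the case $m=\beta=a_1=1$.

We say that $q$ *interpolates* if $y_iq(x_i)>0$ for all $i$. We write $\mathrm{Err}(q)=\mathbb P(yq(x)\le0)$, and $\mathrm{Err}_g(q)$ for the same probability within group $g$.

Given temperatures $f_i>0$, IT minimizes $\frac1n\sum_i\exp(-f_iy_iq(x_i))$. If gradient flow brings this loss below $1/n$, then each of its limit directions is a positive multiple of a KKT point of
$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad y_iq(x_i)\ge1/f_i,\quad i\le n\tag{1}$$
[1, 16]. In [1] the temperature is constant within each group. We let it vary across examples and depend on the whole sample.

### 2.2 Monotone Losses Stay in a Cone

**Definition 1.** A network is *conic* if, for every $j$,
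$$a_jw_j\in\Big\{\sum_i\alpha_iy_ix_i:\ \alpha_1,\dots,\alpha_n\ge0\Big\}.$$

A *monotone loss* is a locally Lipschitz function of the margins $(y_iq(x_i))_{i\le n}$ that is nonincreasing in each margin. It may depend on the sample in any way. Examples include weighted logistic losses, group DRO [2], the losses of [6, 7, 8], and IT.

**Proposition 1.** The following networks are conic:

- (a) every KKT point of (1), for any temperatures;
- (b) every Clarke stationary point of a monotone loss plus $\lambda\|\theta\|^2$ with $\lambda>0$;
- (c) every iterate of gradient descent or SGD on the $w_j$, started from zero with the $a_j$ fixed, even if a different monotone loss is chosen adaptively at each step.

**Remark 1.** A conic linear interpolator $w$ satisfies the KKT conditions of (1) with $f_i=1/(y_i\langle w,x_i\rangle)$. So for linear models, the conic interpolators are exactly the solutions of IT with per-example temperatures.

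## 3 A Generalization Theorem for Conic Interpolators

Define
$$\bar m=m\log(em),\qquad \omega=\min\{\bar m,\ \sqrt{\bar m}/\beta\},\qquad \Psi(\eta)=\eta\log^3(e+1/\eta).$$
Thus $\omega=1$ for linear models and $\omega=\bar m$ for ReLU networks. We say that the sample has *margin $\gamma$* if some unit vector $v$ satisfies $y_i\langle v,x_i\rangle\ge\gamma$ for all $i$.

**Theorem 1.** Let Assumption 1 hold, and fix $m$, $\beta$, $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta-ne^{-N/2}$ the following holds. If the sample has margin $\gamma$, then every conic interpolator satisfies
$$\mathrm{Err}(q)\le C\left[\Psi\!\left(\frac{\omega\sqrt N}{\sigma\gamma n}\right)+\frac{\log(2/\delta)}{n}\right],$$
where $C$ is an absolute constant.

**Discussion.** For fixed $\sigma$ and $\beta>0$, the main term is, up to logarithms,
$$\frac{\sqrt p}{\gamma n}=\sqrt{\frac pn\cdot\frac1{\gamma^2n}}.$$
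The first factor under the root is the classical bound for all interpolators, which is vacuous for $p\ge n$. The second is the classical bound for the maximum-margin classifier. In Theorem 1, $\gamma$ is a property of the data, and the classifier itself may barely separate the sample. The bound stays informative until $p$ is about $\gamma^2n^2$.

The proof, in Appendix B, uses the cone twice. First, normalized neurons are convex combinations of data points and are evaluated on data points. Their entropy at resolution $t$ is therefore of order $1/t$, instead of the usual $1/t^2$. Second, all normalized neurons have inner product at least $\gamma$ with the same unit vector. The test noise in that direction blurs them at resolution $t\approx\gamma\sigma/\sqrt N$, so no finer resolution is needed.

## 4 Model Size and Spurious Correlations

### 4.1 Overparameterization Is Necessary

**Assumption 2 (Shortcut).** There is a vector $v_0$ with $\|v_0\|\le M$ and $\mathbb P(y\langle v_0,z\rangle<1)\le1/R$, where $2\le R\le n$.

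Under a spurious correlation, $v_0$ reads off the spurious attribute. Under label shift, it reads off a constant coordinate of $z$ and predicts the majority class. We write $n_{\min}=n/R$.

**Theorem 2.** Let Assumptions 1 and 2 hold. There are $C,c>0$, depending only on $\sigma$ and $M$, such that the following holds for each $m$ and $\beta$. If $N\ge Cn_{\min}\log R$, then with probability at least $1-Ce^{-cn_{\min}}$, every conic interpolator satisfies
$$\mathrm{Err}(q)\le C\,\Psi(\eta),\qquad \eta=\omega\sqrt{\frac{N}{nR}}.$$
Suppose also that groups $g$ and $g'$ have constant and opposite labels, and that the law of $z$ in $g$ has density at most $H$ with respect to its law in $g'$. Then, on the same event,
$$\mathrm{Err}_g(q)\ge1-\frac{CH}{\mathbb P(g')}\,\Psi(\eta).$$

Take $g$ to be a minority group and $g'$ a majority group, with $H$ and $\mathbb P(g')$ of constant order. Then even reaching error $1/2$ on $g$ requires:

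| Model | Necessary size |
|---|---|
| Linear | $N\gtrsim nR$ |
| Two-layer leaky ReLU | $p\log(em)\gtrsim\beta^2nR$ |
| Two-layer ReLU | $Nm^2\log^2(em)\gtrsim nR$ |

No factor of $\log n$ is hidden here. The event in Theorem 2 covers all conic interpolators at once, so tuning the temperatures on the test distribution would not help.

### 4.2 Where Does the Factor $R$ Come From?

The mechanism can be described informally. Suppose that a linear model $w=\sum_i\alpha_iy_ix_i$ predicts the minority label, with score about $1$, on a region containing $\varepsilon n$ majority training points. To memorize those points, it gives each a coefficient of order $1$. Their shared signal then adds up to $\varepsilon n$ and has to be cancelled.

Since coefficients are nonnegative, only the $n/R$ minority points can cancel it. Each of them needs a coefficient of order $\varepsilon R$. Their noise vectors enter $w$ with the same coefficients and add variance $\varepsilon^2nR/N$ to every test score. The prediction survives only if $\varepsilon\lesssim\sqrt{N/(nR)}$.

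Carrying out this construction shows that the error bounds of Theorems 1 and 2 are tight for linear models, up to logarithms.

**Proposition 2.** There is an absolute constant $C$ with the following property. Let $n/R\ge C\log n$, $1/R\le\varepsilon\le1/4$ and $N\ge C\varepsilon^2nR\log n$. Then there is a distribution satisfying Assumptions 1 and 2, with $\sigma=1$ and $M=\sqrt2$, for which some conic linear interpolator has $\mathrm{Err}\ge\varepsilon/2$ with probability at least $1-1/n$.

### 4.3 Automatic Temperatures Reach the Threshold

Suppose there are finitely many groups. Fix target weights $\mu_g>0$ that sum to one, for example uniform weights. Let $\mu_{\min}$ be the smallest weight and $n_g$ the number of examples from group $g$. We choose temperatures in three steps.

1. Set $\rho_i=n\mu_{g_i}/(\mu_{\min}n_{g_i})\ge1$. Let $\hat\kappa$ be the average of the eigenvalues of the Gram matrix $(\langle x_i,x_l\rangle)_{i,l}$ after removing the $\lceil\sqrt n\rceil$ largest.
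2. Find the maximizer $\hat\alpha$ of the quadratic program
$$\max_{\alpha\ge0}\ \sum_i\alpha_i-\frac12\Big\|\sum_i\alpha_iy_ix_i\Big\|^2+\frac{\hat\kappa}2\sum_i\Big(1-\frac1{\rho_i}\Big)\alpha_i^2.\tag{2}$$
3. Set $1/f_i=1+\hat\kappa(1-1/\rho_i)\hat\alpha_i$.

Here $\hat\kappa\hat\alpha_i$ estimates the part of the margin of example $i$ that comes from its own noise. The rule raises the required margin so that only a $1/\rho_i$ fraction of this part counts. It needs no validation set and no knowledge of $\sigma$ or of the signal subspace.

**Theorem 3.** Let Assumption 1 hold with $\sigma$ fixed. Suppose that the law of $(z,y)$ in each group is fixed, with $z$ in a subspace $V$ of fixed dimension, and that
$$L(w)=\sum_g\mu_g\,\mathbb E\big[(1-y\langle w,z\rangle)_+^2\mid g\big]$$
has a unique minimizer $w^*$ on $V$. Suppose that each group has probability at least $c/R$, where $c>0$ is fixed and $R\ge1$, and that $n/R\to\infty$ and $N/(nR)\to\infty$.

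Then, with probability tending to one, (2) is strictly concave and $\hat w=\sum_i\hat\alpha_iy_ix_i$ is the linear solution of (1) with the temperatures above. In particular, $\hat w$ interpolates. Moreover, for every $g$,
$$\mathrm{Err}_g(\hat w)\le\mathbb P\big(y\langle w^*,z\rangle\le0\mid g\big)+o_P(1).$$

The linear model need not be well specified. The comparator $w^*$ is what importance weighting would return given unlimited data and the noise-free signal. By [15], gradient descent with a small step size on the tempered loss converges in direction to $\hat w$.

### 4.4 The Threshold in the Example of Sagawa et al.

We use a version of the example of [3] with a bounded core feature and with noise added to every coordinate. The groups are the pairs $(y,a)\in\{\pm1\}^2$. Each minority group ($a=-y$) has probability $1/(2R)$, and the two majority groups share the rest equally. The signal is
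$$z=\frac{yU\,e_1+a\,e_2}{\sqrt2},$$
and $x=z+\xi$ with $\sigma$ fixed. The variable $U\in[-1,1]$ is independent of $(y,a)$. It has a fixed density $\pi$ that is positive on $(-1,1)$ and satisfies $\pi(u)>\pi(-u)$ for $0<u<1$.

No classifier has worst-group error below $e^*=\mathbb P(U<0)<1/2$, because the errors on two groups with the same $a$ sum to at least $\int\min\{\pi(u),\pi(-u)\}\,du=2e^*$.

**Theorem 4.** In this example, fix $m$ and $\beta\in[0,1]$, and let $R\to\infty$ and $n/R\to\infty$.

- (a) If $N/(nR)\to0$, then every conic interpolator has error $1-o_P(1)$ on both minority groups, uniformly over such interpolators.
- (b) If $N/(nR)\to\infty$, then the tempered linear interpolator of Section 4.3, with uniform target weights, has worst-group error $e^*+o_P(1)$.
- (c) If $N/n\to\infty$, then with probability tending to one some linear interpolator has worst-group error $e^*+o_P(1)$.

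Thus for $n\ll N\ll nR$, the linear model contains asymptotically optimal interpolators, yet every solution of (1) misclassifies almost the entire minority.

## 5 Discussion and Future Works

Our results give one explanation for the observation in [1] that tempering benefits from larger models. To serve an overlapping minority while memorizing the majority, a conic linear model must put large coefficients on a few examples. Extra features dilute the noise that those examples bring with them.

The results have limits. The lower bound does not cover methods that leave the cone, such as non-monotone losses or coordinatewise preconditioning. Nor does it cover methods that give up fitting the full sample, such as early stopping and subsampling. We treat neither multi-class problems nor deeper networks, whose first-layer neurons need not lie in the cone. We do not know whether the dependence on the width is optimal.

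Theorem 3 is asymptotic, assumes a low-dimensional signal, and uses one temperature per example. We make no claim that one temperature per group suffices. Extending the rule to networks that learn their features is a natural next step.

## Appendix A. Standard Facts and the Cone Property

Throughout, $b_i=y_ix_i$ and $B=3$. Constants may change from line to line. We use the following facts.

**(F1) Maurey's lemma.** A convex combination of vectors of norm at most $B$ lies within $B/\sqrt k$ of an average of $k$ of them, with repetitions allowed.

**(F2) Counting [24].** For $1\le d\le 2n$, a set of at most $2n$ points has at most $(2en/d)^d$ subsets of size at most $d$. Homogeneous halfspaces in $\mathbb R^d$ cut out at most $(2en/d)^d$ subsets of it.

**(F3) Contraction [24, Lemma 26.9].** Let $\epsilon_i$ be independent random signs and let $\psi_i$ be 1-Lipschitz. Then $\mathbb E\sup_{w\in\mathcal W}\sum_{i\le d}\epsilon_i\psi_i(\langle w,b_i\rangle)\le\mathbb E\sup_{w\in\mathcal W}\sum_{i\le d}\epsilon_i\langle w,b_i\rangle$. If $\mathcal W$ is a ball of radius $r$ and $\|b_i\|\le B$, the right side is at most $rB\sqrt d$.

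**(F4) Gaussian matrices [25].** An $N'\times k$ standard Gaussian matrix with $N'\ge k$ has least singular value at least $\sqrt{N'}-\sqrt k-u$ with probability at least $1-e^{-u^2/2}$. Also $\mathbb P(\|\xi\|>2\sigma)\le e^{-N/2}$, so $\mathbb P(\|x\|>B)\le e^{-N/2}$.

**(F5) Sample covariance [26].** The sample covariance $\hat\Sigma$ of $N'$ independent $\mathcal N(0,\Sigma)$ vectors satisfies
$$\mathbb E\|\hat\Sigma-\Sigma\|\le C\Big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/N'}+\operatorname{tr}\Sigma/N'\Big).$$

**Proof of Proposition 1.** The $w_j$-block of any Clarke subgradient of $y_iq(x_i)$ is $a_jd_{ij}b_i$ for some $d_{ij}\in[\beta,1]$. KKT multipliers are nonnegative, and subgradients of a monotone loss with respect to the margins are nonpositive.

In (a) and (b), stationarity in $w_j$ and the Clarke chain rule therefore give $w_j=a_j\sum_i\alpha_{ij}b_i$ with $\alpha_{ij}\ge0$. In (c), every step adds a vector of this form to $w_j$. In all three cases, $a_jw_j=a_j^2\sum_i\alpha_{ij}b_i$ lies in the cone. ∎

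## Appendix B. Proof of the Generalization Theorem

### B.1 A Normal Form

For $s\in\{\pm1\}$, let $\phi_s(u)=s\phi(su)$. This function is positively homogeneous, and its slopes lie in $[\beta,1]$.

Given a conic interpolator, let $s_j$ be the sign of $a_j$, chosen arbitrarily if $a_j=0$. Write $a_jw_j=\nu_ju_j$ with $\nu_j\ge0$ and $u_j\in\operatorname{conv}\{b_i\}$. Then $q(x)=\sum_j\nu_j\phi_{s_j}(\langle u_j,x\rangle)$. Since $q\ne0$, we may rescale it so that $\sum_j\nu_j=1$.

We call such a triple $h=(s,\nu,u)$ a *representation*, and define
$$h_t(x,y)=\sum_j\nu_j\,\phi_{s_jy}\big(\langle u_j,yx\rangle+t\big),\qquad t\ge0.$$
Then $h_0(x,y)=yq(x)$ and $h_t\ge h_0+\beta t$. We abbreviate $h_t(x_i,y_i)$ to $h_t(i)$.

### B.2 Counting Error Patterns

A class of partial $\{0,1\}$-valued functions *shatters* a set if every labeling of that set is realized by some member defined on all of it. The next lemma is due to [20]. We include its proof to record the dependence on $n/d$.

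**Lemma 1.** Let $\mathcal H$ be a class of partial functions on at most $2n$ points. Suppose it shatters no set of size greater than $d$, where $1\le d\le2n$. Then there are at most $\exp(Cd\log^2(2en/d))$ total functions such that every member of $\mathcal H$ is extended by one of them.

*Proof.* Number the points. For $\mathcal G\subseteq\mathcal H$, let $S_i(\mathcal G)$ count the subsets of $\{i,i+1,\dots\}$ that $\mathcal G$ shatters. Let $\mathcal G^b$ consist of the members equal to $b$ at $i$. Then
$$S_i(\mathcal G)\ge S_{i+1}(\mathcal G^0)+S_{i+1}(\mathcal G^1).$$
Indeed, a set shattered by either subclass is shattered by $\mathcal G$, and a set shattered by both remains shattered after adding $i$.

Fix a target in $\mathcal H$, start with $\mathcal G=\mathcal H$, and scan the points. At point $i$, predict the $b$ that maximizes $S_{i+1}(\mathcal G^b)$, breaking ties by a fixed rule. If the target is defined at $i$ and equals $1-b$, record a mistake, output $1-b$, and replace $\mathcal G$ by $\mathcal G^{1-b}$. Otherwise output $b$ and keep $\mathcal G$.

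The output extends the target and is determined by the positions of the mistakes. The count $S_i(\mathcal G)$ never increases and at least halves at each mistake. It stays at least $1$, because the target remains in $\mathcal G$. By (F2), there are at most $\ell=d\log_2(2en/d)$ mistakes.

Since $\ell\ge d$, (F2) gives at most $(2en/d)^\ell$ possible sets of mistakes when $\ell\le2n$. When $\ell>2n$, the same bound holds because it exceeds $2^{2n}$. ∎

**Lemma 2.** Fix at most $2n$ labeled points of norm at most $B$. Let $0<t\le B^2$, and suppose that $D=\omega B^2/t\le n/8$. There is a family $\mathcal A$ of index sets, with $\log|\mathcal A|\le CD\log^2(en/D)$, that has the following property. For every representation whose $u_j$ lie in the convex hull of these $b_i$, some $A\in\mathcal A$ satisfies
$$\{i:h_t(i)\le0\}\subseteq A\subseteq\{i:h_0(i)\le0\}.\tag{3}$$

*Proof.* Note that $D\ge1$. For an integer $k\in[D/\bar m,\,3D/\bar m]$, we have
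$$m\log\binom{4n+k}{k}\le\frac{3D}{\log(em)}\log\frac{7en\bar m}{D}\le CD\log\frac{en}{D}.\tag{4}$$
The binomial coefficient counts the multisets of size $k$ on $4n+1$ symbols.

**Case 1: $\omega=\bar m$.** Here $m\le D$, and $k=\lceil2B^2/t\rceil$ is in the range of (4).

Let $u$ lie in the convex hull. By (F1), some average $u'$ of $k$ points $b_i$ satisfies $\|u-u'\|^2\le B^2/k$. As long as some $i$ has $|\langle u-u',b_i\rangle|>t/2$, add $\pm\frac{t}{2B^2}b_i$ to $u'$, using the sign of that inner product. Each step lowers $\|u-u'\|^2$ by at least $t^2/(4B^2)$. The process therefore stops within $4B^4/(kt^2)\le k$ steps.

The final $u'$ satisfies $\max_i|\langle u-u',b_i\rangle|\le t/2$. It is determined by two multisets of size $k$ from $\{0,\pm b_i\}$. Apply this construction to each $u_j$, and set
$$G(i)=\sum_j\nu_j\phi_{s_jy_i}\big(\langle u_j',b_i\rangle+t/2\big).$$
By monotonicity, $h_0(i)\le G(i)\le h_t(i)$. Hence $A=\{i:G(i)\le0\}$ satisfies (3).

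By (4), there are at most $\exp(CD\log(en/D))$ choices of $(s,u')$. For each choice, $G$ is linear in $\nu\in\mathbb R^m$. By (F2), it yields at most $(2en/m)^m\le(2en/D)^D$ sets $A$. This proves the lemma in Case 1.

**Case 2: $\omega=\sqrt{\bar m}/\beta$.** Put $t'=\beta t$, so that $B^2/t'=D/\sqrt{\bar m}$. Associate with $h$ the partial function that equals $1$ where $h_0\le-t'$ and $0$ where $h_0>0$. Since $h_t\ge h_0+t'$, the set of ones of any total extension satisfies (3).

Suppose a class $\mathcal H$ of representations shatters a set $J$ of size $d$. For every sign vector $\epsilon$, some member has $\epsilon_i(h_0(i)+t'/2)\ge t'/2$ for all $i\in J$. Summing over $i$ and averaging over $\epsilon$ gives
$$\frac{dt'}2\le\mathbb E\sup_{h\in\mathcal H}\sum_{i\in J}\epsilon_ih_0(i).\tag{5}$$
We will cover all representations by at most $\exp(CD\log(en/D))$ classes, each with $d\le16D$. Applying Lemma 1 to each class then completes the proof.

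*If $D<\bar m$,* a single class suffices. Each $h_0$ is a convex combination of functions $i\mapsto\phi_{sy_i}(\langle u,b_i\rangle)$ with $\|u\|\le B$ and $s=\pm1$. For each $s$, the supremum of the signed sum over $\|u\|\le B$ is nonnegative, so the maximum over $s$ is at most the sum over $s$. By (F3), the right side of (5) is at most $2B^2\sqrt d$. Hence $d\le16D^2/\bar m\le16D$.

*If $D\ge\bar m$,* let $k=\lceil D/\bar m\rceil$ and $\bar\nu_j=\lceil m\nu_j\rceil/m$, so that $\sum_j\bar\nu_j\le2$. The vector $\nu_ju_j$ lies in $\bar\nu_j\operatorname{conv}(\{0\}\cup\{b_i\})$. By (F1), some average $u_j'$ of $k$ elements of $\{0\}\cup\{b_i\}$ satisfies
$$\|\nu_ju_j-\bar\nu_ju_j'\|\le\bar\nu_jB/\sqrt k.$$

Group the representations according to $(s,\bar\nu,u')$. There are $2^m$ choices of $s$ and at most $\binom{3m}{m}\le8^m$ choices of $\bar\nu$. Since $m\le D$, estimate (4) bounds the number of classes as required.

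By homogeneity, $h_0(i)=\sum_j\phi_{s_jy_i}(\langle\nu_ju_j,b_i\rangle)$. Within one class, apply (F3) to each neuron separately. The right side of (5) is then at most
$$\sum_j\bar\nu_jB^2\sqrt{d/k}\le2B^2\sqrt{d/k}.$$
Hence $d\le16D^2/(\bar mk)\le16D$. ∎

### B.3 Proof of Theorem 1

Let $\eta=\omega\sqrt N/(\sigma\gamma n)$. By (F4), all training points have norm at most $B$ except with probability $ne^{-N/2}$. On that event a margin above $B$ is impossible, so we may assume $\gamma\le B$. We may also assume $\eta\le1$, since otherwise the bound is trivial. Set
$$\lambda=\sqrt{2\log(e/\eta)},\qquad t=\frac{\gamma\sigma}{\lambda\sqrt N}\le B^2,\qquad D=\frac{\omega B^2}{t}=9\lambda\eta n.$$
If $D>n/8$, then $\Psi(\eta)$ exceeds an absolute constant and the bound is again trivial. So assume $D\le n/8$.

**Step 1: Symmetrization.** Let $\varepsilon\ge8/n$. Let $F$ be the event that all training points have norm at most $B$ and that some representation of a conic interpolator satisfies
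$$\mathbb P\big(h_t(x,y)\le0,\ \|x\|\le B\big)>\varepsilon.$$
Draw a second independent sample of size $n$. Given a training sample in $F$ and such an $h$, Chebyshev's inequality shows that with probability at least $1/2$, at least $\varepsilon n/2$ of the new points have $h_t\le0$ and norm at most $B$.

Generate the two samples by drawing $2n$ points and then splitting them in half at random. Before splitting, apply Lemma 2 to the points of norm at most $B$. On the event just described, (3) gives a set $A\in\mathcal A$ with $|A|\ge\varepsilon n/2$. This set contains no training point, because $h_0>0$ on the training sample.

A fixed set $A$ lands entirely in the second half with probability at most $2^{-|A|}$. Therefore $\mathbb P(F)\le2\exp(CD\log^2(en/D))\,2^{-\varepsilon n/2}$. This is at most $\delta$ for
$$\varepsilon=C\,\frac{D\log^2(en/D)+\log(2/\delta)}{n}\le C'\Big[\Psi(\eta)+\frac{\log(2/\delta)}n\Big].$$

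**Step 2: Shifting the test point.** Fix a training sample outside $F$, with norms at most $B$ and with margin $\gamma$ along a unit vector $v$. Every $u_j\in\operatorname{conv}\{b_i\}$ satisfies $\langle u_j,v\rangle\ge\gamma$.

For a test point $(x,y)$, let $x'=x-(t/\gamma)yv$. Then $\langle u_j,yx'\rangle+t\le\langle u_j,yx\rangle$ for all $j$. Hence $h_t(x',y)\le h_0(x,y)$, and
$$\mathrm{Err}(q)\le\mathbb P\big(h_t(x',y)\le0\big).$$

Given $(z,y)$, the coordinate $Z=-y\langle v,x-z\rangle\sqrt N/\sigma$ is standard normal. Replacing $x$ by $x'$ shifts its mean to $\tau=t\sqrt N/(\gamma\sigma)=1/\lambda$ and leaves the orthogonal coordinates unchanged.

The likelihood ratio is $e^{\tau Z-\tau^2/2}$. On $\{Z\le\tau+\lambda\}$ it is at most $e^{1+\tau^2/2}\le4$. Under the shifted law, the complementary event has probability at most $e^{-\lambda^2/2}\le\eta$. Thus
$$\mathrm{Err}(q)\le4\,\mathbb P\big(h_t(x,y)\le0\big)+\eta\le4\varepsilon+4e^{-N/2}+\eta.$$
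The theorem is vacuous unless $e^{-N/2}\le1/n$, so the middle term is absorbed into the stated bound. ∎

## Appendix C. Proofs for the Necessary Model Size

### C.1 A Shortcut Creates a Margin

**Lemma 3.** Under the hypotheses of Theorem 2, put $r=2n_{\min}$. With probability at least $1-Ce^{-cn_{\min}}$, the sample has margin $\gamma=\sigma/(32M\sqrt r)$.

*Proof.* Assumption 2 forces $M\ge1$. Let $I=\{i:y_i\langle v_0,z_i\rangle<1\}$. By Chernoff's bound, $|I|\le r$ except with probability $e^{-n_{\min}/3}$. Condition on values of $(z_i,y_i)_i$ for which this holds.

Put $k=\lceil(96M/\sigma)^2r\rceil$. The hypothesis on $N$ makes it a large multiple of $r\log(en/r)$, which is at least $\log(en)$. We claim that the following hold except with probability $Ce^{-cN}$:

- (i) $\|x_i\|\le B$ and $|\langle v_0,\xi_i\rangle|\le1/2$ for all $i$;
- (ii) $\|\sum_i\alpha_ib_i\|\ge\frac\sigma2\|\alpha\|$ for all $\alpha$ with at most $r+k$ nonzero entries.

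Part (i) follows from Gaussian tail bounds and a union bound. For (ii), fix a support $T$ with $|T|\le r+k\le N/100$, and project onto the orthogonal complement of $\{z_i:i\in T\}$. The projected $b_i$ form a Gaussian matrix with at least $0.99N$ rows and entries of variance $\sigma^2/N$. By (F4), its least singular value is at least $\sigma/2$ except with probability $e^{-N/14}$. There are at most $\exp((r+k)\log(en/r))\le e^{N/28}$ supports, which proves the claim.

Now let $w=\sum_i\alpha_ib_i$ be any convex combination, and write $\alpha(I)=\sum_{i\in I}\alpha_i$.

If $\alpha(I)\le1/(8M)$, then (i) gives $\langle v_0,w\rangle\ge\frac12-(M+1)\alpha(I)\ge\frac14$. So $\|w\|\ge1/(4M)\ge\gamma$.

Otherwise, keep the coefficients in $I$ and use (F1) to replace the remaining part of $w$ by $k$ terms. This moves $w$ by at most $B/\sqrt k\le\gamma$. The new coefficient vector has at most $r+k$ nonzero entries, and its norm is at least $\alpha(I)/\sqrt r>1/(8M\sqrt r)$. By (ii), $\|w\|\ge2\gamma-\gamma=\gamma$.

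So the convex hull of the $b_i$ is at distance at least $\gamma$ from the origin. Its nearest point, normalized, is the required unit vector. ∎

### C.2 Proof of Theorem 2

Apply Theorem 1 with the margin from Lemma 3 and $\delta=e^{-n_{\min}}$. The argument of $\Psi$ is $(32\sqrt2M/\sigma^2)\eta$, and $\Psi(C\eta)\le C\Psi(\eta)$ for $C\ge1$. Since $N\ge n_{\min}$, we have $\eta\ge1/R$, which absorbs the term $\log(2/\delta)/n\le2/R$. The hypothesis on $N$ also gives $ne^{-N/2}\le e^{-cn_{\min}}$. This proves the first claim.

For the second, let $y_g$ be the label of group $g$. The noise has the same law in both groups, so
$$1-\mathrm{Err}_g(q)=\mathbb P(y_gq(x)>0\mid g)\le H\,\mathbb P(y_gq(x)>0\mid g')\le H\,\mathrm{Err}_{g'}(q)\le\frac{H\,\mathrm{Err}(q)}{\mathbb P(g')}.\qquad∎$$

### C.3 Proof of Proposition 2

Let $(z,y)$ equal $(e_1,-1)$ with probability $\varepsilon$, equal $(e_1,+1)$ with probability $1/R$, and equal $(e_2,+1)$ otherwise. Assumption 2 holds with $v_0=e_2-e_1$. With probability at least $1-1/(2n)$, the corresponding counts $n_-,n_+,n_0$ are within a factor of two of their means.

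Give the three types the coefficients $\alpha_i=2$, $\alpha_i=(2n_-+1)/n_+$ and $\alpha_i=1/n_0$, respectively. Then $\|\alpha\|^2\le C'\varepsilon^2nR$ for an absolute constant $C'$, and
$$w=\sum_i\alpha_ib_i=e_1+e_2+\zeta,\qquad\zeta=\sum_i\alpha_iy_i\xi_i.$$
For each training point,
$$\langle w,x_l\rangle=1+\alpha_ly_l\|\xi_l\|^2+\langle\zeta,z_l\rangle+\langle e_1+e_2,\xi_l\rangle+\langle\zeta-\alpha_ly_l\xi_l,\xi_l\rangle.$$
The last three terms are centered Gaussians, the third conditionally on $\xi_l$. Their variances are at most $\|\alpha\|^2/N$, $2/N$ and $\|\alpha\|^2\|\xi_l\|^2/N$.

If $C$ is large, then with probability at least $1-1/(2n)$, for all $l$, each of these terms is at most $1/12$ in absolute value and $3/4\le\|\xi_l\|^2\le2$. Negative examples then have score at most $-1/4$, and positive examples have score at least $3/4$. So $w$ interpolates.

On the same event, $\langle w,e_1\rangle\ge11/12$. A fresh point of type $(e_1,-1)$ is therefore misclassified with probability at least $1/2$. ∎

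## Appendix D. Proof for the Automatic Temperatures

We prove Theorem 3. Let $d_0=\dim V$ and $N'=N-d_0$. Write $x_i=\tilde z_i+\xi_i^\perp$, where $\tilde z_i$ is the projection of $x_i$ onto $V$. Let $\Gamma$ be the Gram matrix of the vectors $y_i\xi_i^\perp$, and set
$$\kappa=\sigma^2N'/N,\qquad W=\operatorname{diag}(\rho_i),\qquad\Delta=\Gamma-\hat\kappa I.$$
With probability tending to one, $n_g\ge cn/(2R)$ for every $g$. We condition on group labels for which this holds. Then $\|W\|=O(R)$ and $\operatorname{tr}W=n/\mu_{\min}$.

**Step 1: The noise level is estimated accurately.** The matrix $\Gamma/\kappa$ is the sample covariance of $N'$ standard Gaussian vectors in $\mathbb R^n$. Applying (F5) with covariances $I$ and $W$ gives
$$\|\Gamma-\kappa I\|=O_P\big(\sqrt{n/N}\big),\qquad\|W^{1/2}(\Gamma-\kappa I)W^{1/2}\|=O_P\big(\sqrt{nR/N}\big).\tag{6}$$
Since $\operatorname{tr}\Gamma$ is $\sigma^2/N$ times a $\chi^2_{nN'}$ variable, we also have $\operatorname{tr}(\Gamma-\kappa I)=O_P(\sqrt{n/N})$.

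The Gram matrix $K$ of the $b_i$ has the same eigenvalues as that of the $x_i$. It equals $\Gamma$ plus a positive semidefinite matrix of rank at most $d_0$. With eigenvalues in decreasing order, Weyl's inequalities give $\lambda_j(\Gamma)\le\lambda_j(K)\le\lambda_{j-d_0}(\Gamma)$ for $j>d_0$.

Let $\ell=\lceil\sqrt n\rceil$, which is eventually at least $d_0$. Then $(n-\ell)\hat\kappa$ lies between two sums of $n-\ell$ eigenvalues of $\Gamma$. Consequently
$$|\hat\kappa-\kappa|\le\frac{|\operatorname{tr}(\Gamma-\kappa I)|+\ell\,\|\Gamma-\kappa I\|}{n-\ell}=O_P(N^{-1/2}).$$
Eventually $R/\sqrt N\le\sqrt{nR/N}$, which tends to zero. Together with (6), this gives
$$\hat\kappa\to\sigma^2\quad\text{and}\quad\delta_n:=\|W^{1/2}\Delta W^{1/2}\|/\hat\kappa\to0\quad\text{in probability}.$$

**Step 2: The program defines a tempered interpolator.** The objective of (2) equals
$$\sum_i\alpha_i-\frac12\Big\|\sum_i\alpha_iy_i\tilde z_i\Big\|^2-\frac12\alpha^\top(\Delta+\hat\kappa W^{-1})\alpha,$$
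and $\Delta+\hat\kappa W^{-1}\succeq(1-\delta_n)\hat\kappa W^{-1}$. When $\delta_n<1$, the objective is strongly concave and has a unique maximizer.

The optimality conditions of (2) say that
$$y_i\langle\hat w,x_i\rangle\ge1+\hat\kappa(1-1/\rho_i)\hat\alpha_i=1/f_i,$$
with equality whenever $\hat\alpha_i>0$. These are the KKT conditions of the convex problem (1) for a linear model. So $\hat w$ solves (1), and it interpolates because $1/f_i\ge1$.

**Step 3: The signal part converges.** Let $\bar w=\sum_i\hat\alpha_iy_i\tilde z_i$ be the projection of $\hat w$ onto $V$. Define
$$\hat L(w)=\frac{\mu_{\min}}n\sum_i\rho_i(1-y_i\langle w,\tilde z_i\rangle)_+^2,\qquad Q=\frac{\mu_{\min}}n\,\hat\kappa^2\,\hat\alpha^\top W^{-1}\hat\alpha.$$
For each fixed $w\in V$, we have $\hat L(w)\to L(w)$ in probability. This follows from the law of large numbers in each group and from $\mathbb E\|\tilde z_i-z_i\|^2=d_0\sigma^2/N\to0$.

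The optimality conditions give $1-y_i\langle\bar w,\tilde z_i\rangle\le\hat\kappa\hat\alpha_i/\rho_i+(\Delta\hat\alpha)_i$. Also $\|W^{1/2}\Delta\hat\alpha\|\le\delta_n\hat\kappa\|W^{-1/2}\hat\alpha\|$. By the triangle inequality,
$$\hat L(\bar w)\le(1+\delta_n)^2Q.\tag{7}$$

Complementary slackness gives
$$\sum_i\hat\alpha_i=\|\bar w\|^2+\hat\alpha^\top(\Delta+\hat\kappa W^{-1})\hat\alpha\ge\|\bar w\|^2+\frac{n(1-\delta_n)}{\mu_{\min}\hat\kappa}\,Q.$$
On the other hand, by Cauchy–Schwarz,
$$\sum_i\hat\alpha_i=\langle\bar w,w^*\rangle+\sum_i\hat\alpha_i(1-y_i\langle w^*,\tilde z_i\rangle)\le\|\bar w\|^2+\frac{\|w^*\|^2}4+\frac{n}{\mu_{\min}\hat\kappa}\sqrt{Q\,\hat L(w^*)}.$$
Combining these gives $(1-\delta_n)Q\le\sqrt{Q\hat L(w^*)}+O_P(1/n)$, so $Q\le L(w^*)+o_P(1)$. By (7), $\hat L(\bar w)\le L(w^*)+o_P(1)$.

Random convex functions on $V$ that converge pointwise in probability also converge uniformly on compact sets in probability [27]. On any sphere centered at $w^*$, the function $L$ exceeds $L(w^*)$ by some $\epsilon>0$. With probability tending to one, $\hat L$ then exceeds $\hat L(w^*)+\epsilon/2$ on that sphere, and by convexity also outside it. Therefore $\bar w\to w^*$ in probability.

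**Step 4: The noise part vanishes on test points.** We have
$$\|\hat w-\bar w\|^2=\hat\alpha^\top\Gamma\hat\alpha\le\|\Gamma\|\,\|W\|\,\hat\alpha^\top W^{-1}\hat\alpha=O_P(nR).$$
For a fresh point, $\langle\hat w,x\rangle=\langle\bar w,z\rangle+\langle\hat w,\xi\rangle$. The second term has conditional variance $\sigma^2\|\hat w\|^2/N=o_P(1)$. So for every $\epsilon>0$,
$$\mathrm{Err}_g(\hat w)\le\mathbb P(y\langle w^*,z\rangle\le\epsilon\mid g)+o_P(1).$$
Letting $\epsilon\downarrow0$ completes the proof. ∎

## Appendix E. Proof for the Example of Sagawa et al.

We prove Theorem 4.

**(a)** Assumption 2 holds with $v_0=\sqrt2e_2$. When $N\ge Cn_{\min}\log R$, Theorem 2 gives $\mathrm{Err}(q)=o_P(1)$ uniformly over conic interpolators.

When $N<Cn_{\min}\log R$, we have $N/n\to0$, and parameter counting suffices. On $2n$ points, each neuron has at most $(2en/N)^N$ activation patterns. Given these patterns, $q$ is linear in $(a_jw_j)_j\in\mathbb R^{mN}$. By (F2), there are at most $(2en/N)^{2mN}=e^{o(n)}$ error sets. The symmetrization of Appendix B.3 again gives $\mathrm{Err}(q)=o_P(1)$ uniformly.

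Let $g=(y,-y)$ be a minority group, and let $g'=(-y,-y)$, which has probability at least $1/4$. Since $\pi$ is positive, the law of $z$ in $g$ has a fixed integrable density $\Lambda$ with respect to its law in $g'$. Truncating $\Lambda$ in the argument of Appendix C.2 gives, for every $H$,
$$1-\mathrm{Err}_g(q)\le4H\,\mathrm{Err}(q)+\mathbb E\big[\Lambda\mathbf 1\{\Lambda>H\}\mid g'\big].$$
Let $n\to\infty$ and then $H\to\infty$.

**(b)** With uniform target weights,
$$L(w)=\mathbb E\Big(1-\frac{w_1U+w_2S}{\sqrt2}\Big)_+^2,$$
where $S$ is a random sign independent of $U$. Every $w\ne0$ has $w_1U+w_2S<0$ with positive probability. So $L$ is coercive and has a minimizer. It is convex and even in $w_2$, so some minimizer has the form $w^*=(w_1^*,0)$. Since $\mathbb EU>0$, the derivative in $w_1$ at the origin is negative, and hence $w_1^*>0$.

Any other minimizer $w$ must have the same hinge value as $w^*$ almost surely, since otherwise their midpoint would have smaller loss. For $U$ near $0$ and either value of $S$, the hinge value of $w^*$ is positive. Thus $(w_1-w_1^*)U+w_2S=0$ there, which forces $w=w^*$.

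Theorem 3 now bounds each group error by $\mathbb P(U\le0)+o_P(1)=e^*+o_P(1)$. The matching lower bound was noted in Section 4.4.

**(c)** Use the notation of Appendix D with $V=\operatorname{span}(e_1,e_2)$. Since $N/n\to\infty$, (F4) shows that with probability tending to one, $\Gamma\succeq\frac{\sigma^2}2I$ and $\max_i\|x_i\|\le3$.

Let $\zeta\in V^\perp$ be the shortest vector with $\langle\zeta,y_i\xi_i^\perp\rangle=4$ for all $i$. Then $\|\zeta\|^2\le32n/\sigma^2$, and $w=e_1+\zeta$ has all training margins at least $1$. On a fresh point, $y\langle w,x\rangle$ equals $U/\sqrt2$ plus a centered Gaussian of variance $O(n/N)\to0$. Every group error therefore tends to $e^*$. ∎
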